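# Pursuit-evasion differential games with altitude-dependent speed: sharp conditions for point capture of a ground evader

Claude

*Autonomous unpublished manuscript*

**Abstract.** An evader moves with speed at most 1 in $\mathbb R^m$, $m\ge2$, and pursuers fly above it with speed at most $u(z)$ at altitude $z$. Li, Wang and Xie solved this game for one pursuer, $m=2$ and constant $u>1$. We determine how far that speed advantage can be reduced among bounded continuous profiles $u\ge1$, $u\not\equiv1$, for point capture with non-anticipative strategies. The least number of pursuers that capture from every initial state is $1$, $2$ or $m+1$. Two explicit integral tests decide which, and all three cases occur. We also reduce the value of the one-pursuer game to an optimal control problem. If $u\ge\delta>1$, the value is at most $\delta/\sqrt{\delta^2-1}$ times the isochron time, and this factor is sharp. Without a uniform advantage, the isochron time can be finite although even $m$ pursuers cannot force capture.

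## I. INTRODUCTION

Pursuit-evasion (PE) games model conflicts such as a bird hunting a ground animal or an aircraft chasing a vehicle. Since Isaacs [2], two questions have been asked of them: whether capture can be forced (the game of kind), and how long it takes (the game of degree).

For simple motions with constant speeds in $\mathbb R^m$, the first question has a classical answer. One faster pursuer always captures. Equally fast pursuers capture exactly when the evader starts in the interior of their convex hull, which requires at least $m+1$ of them [3]. No finite team of slower pursuers can force point capture [4].

The second question is often treated with isochrones and the Apollonius circle. In free space the pursuer can keep the capture point arbitrarily close to the initial Apollonius disc by state feedback [5], while confinement to the evader's dominance region can fail among obstacles [6]. Li, Wang and Xie [1] applied the method to a pursuer in 3D space and an evader in a plane. They showed that the isochron time is the value when the speed ratio is a constant $\delta>1$. Zhao, Ji and Zhao [7] recently added an airborne defender and capture radii, again with constant speeds.

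With constant speeds, altitude is only an extra distance for the pursuer to cover. A real flyer, however, may be fast aloft and have to slow down near the ground. Its advantage may then vanish on the very set where capture must take place. Height-dependent speed already appears in Isaacs' dolichobrachistochrone game [2], but we know of no capture criterion for this situation, which lies between those of [1] and [3].

In this paper we find exactly how far the assumption $\delta>1$ of [1] can be weakened in this direction. The evader has unit speed in $\mathbb R^m$, $m\ge2$. The pursuers share a bounded continuous speed profile $u(z)\ge1$, $u\not\equiv1$, use non-anticipative strategies and seek point capture. We attach two integrals $I_2\le I_1$ to the profile and prove that the number of pursuers needed is

$$
1\ \text{ if } I_1<\infty,\qquad 2\ \text{ if } I_2<\infty=I_1,\qquad m+1\ \text{ if } I_2=\infty .
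$$

A smaller team fails from every state in which capture has not already occurred. Thus, if two pursuers are not enough, neither are $m$. For $u=1+z^\beta$ near the ground, one pursuer suffices when $\beta<2$, and $m+1$ are needed when $\beta\ge2$. We also characterize the value for one pursuer and find the worst-case error of the isochron time.

Three ingredients are borrowed. Evasion by straight runs of divergent total duration goes back to Besicovitch [8]. The final stage with $m+1$ pursuers is Pshenichnyi's parallel pursuit [3]. For a fixed altitude schedule, the condition in Lemma 2 is Pontryagin's alternating integral [9] for balls. All statements that we use are proved below.

Section II sets up the game. Sections III and IV treat one pursuer and several pursuers, respectively. Section V gives examples, and Section VI concludes.

## II. GAME WITH ALTITUDE-DEPENDENT SPEED

### A. Problem Formulation

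Fix $m\ge2$; the setting of [1] is $m=2$. The evader is at $(E,0)$, and pursuer $i\in\{1,\dots,n\}$ is at $P_i=(p_i,z_i)\in\mathbb R^m\times[0,\infty)$. Define the horizontal offset and the full offset by

$$
x_i=p_i-E,\qquad a_i=(x_i,z_i).
$$

Capture occurs when some $a_i=0$. A state is *nonterminal* if all $a_i\neq0$. We write $|\cdot|$ for the Euclidean norm and $s_+=\max\{s,0\}$.

**Assumption 1.** Trajectories are Lipschitz, with $|\dot E|\le1$ and $|\dot P_i|\le u(z_i)$ almost everywhere.

**Assumption 2.** The profile $u:[0,\infty)\to[1,\infty)$ is continuous, bounded and not identically $1$. We put $U=\sup u$.

Both assumptions hold throughout. A *strategy* of the pursuers maps evader trajectories to pursuer trajectories and is non-anticipative: if two evader trajectories agree on $[0,t]$, so do the responses. In particular, the pursuers may use the current velocity $\dot E$. The value $V_n\in[0,\infty]$ of a state is the infimum of the times $T$ for which some strategy captures every evader trajectory by time $T$.

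For lower bounds, the evader will choose a constant velocity at discrete instants from the current positions. By induction over these instants, this defines a trajectory against every strategy.

**Problem 1 (game of degree).** Find $V_1$ and compare it with the isochron time.

**Problem 2 (game of kind).** Find the least $n$, denoted $N(u)$, such that $V_n<\infty$ at every state.

**Remark 1.** Suppose $V_n=\infty$ at all nonterminal states. Then against each strategy some evader trajectory is never captured. To see this, choose a trajectory that survives $[0,1]$. On its continuations the strategy is again a strategy from a nonterminal state, so the choice can be repeated indefinitely.

### B. Two integrals

With the convention $c/0=\infty$ for $c>0$, define

$$
\sigma(z)=\max_{0\le y\le z}\sqrt{u(y)^2-1},\qquad
\tau(\rho)=\min\Big\{1,\ \inf_{y\ge\rho}\frac{y}{\sigma(y)}\Big\}\quad(\rho>0),
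$$

$$
I_1=\int_0^1\frac{dz}{\sigma(z)},\qquad I_2=\int_0^1\frac{\tau(\rho)}{\rho}\,d\rho. \tag{1}
$$

The function $\sigma$ is continuous and nondecreasing, with $\sup\sigma<U$. For nondecreasing $u$, it is the rate at which a pursuer can descend while staying directly above an evader running at full speed. Since $\tau(\rho)\le\rho/\sigma(\rho)$, we have $I_2\le I_1$.

**Lemma 1.** The function $\tau$ is positive and nondecreasing. For all $\rho>0$ and $z\ge0$,

$$
\tau(\rho/2)\ge\frac{\tau(\rho)}2,\qquad u(z)^2-1\le\frac{\rho^2+z^2}{\tau(\rho)^2}. \tag{2}
$$

*Proof.* Monotonicity is clear, and $\tau(\rho)\ge\min\{1,\rho/U\}$. If $y\ge\rho/2$, then $y/\sigma(y)\ge y/\sigma(2y)\ge\tau(\rho)/2$, which gives the first inequality. For the second, take $y=\max\{\rho,z\}$ and use $u(z)^2-1\le\sigma(y)^2\le y^2/\tau(\rho)^2$. ∎

### C. Elementary maneuvers

For $y>0$, let $\hat y$ be the lowest point of $[0,y]$ at which $u$ attains its maximum over $[0,y]$. It is nondecreasing in $y$. Since $u\ge1$, a pursuer has the following maneuvers, whatever the evader does.

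1. *Hold.* The control $\dot P=(\dot E,0)$ keeps the offset constant.
2. *Shift.* At altitude $\hat y$, the control $\dot P=(\dot E+b,0)$ with $|b|=u(\hat y)-1$ moves $x$ in any chosen direction at the rate
$$
u(\hat y)-1=\frac{\sigma(y)^2}{u(\hat y)+1}\ge\frac{\sigma(y)^2}{2U}. \tag{3}
$$
3. *Climb or descend at rate $\nu\in(0,1]$.* The control $\dot P=(\sqrt{1-\nu^2}\,\dot E,\pm\nu)$ gives $|\dot x|\le\nu^2$. An altitude change of at most $y$ takes time at most $y/\nu$ and changes $x$ by at most $y\nu$.

## III. GAME WITH ONE PURSUER

### A. Game of degree

Let $z_0$ be the initial altitude and $d=|x(0)|$. A *plan* of duration $T$ consists of a Lipschitz altitude $z\ge0$ and a measurable horizontal speed $k\ge0$ on $[0,T]$ such that

$$
z(0)=z_0,\qquad z(T)=0,\qquad k^2+\dot z^2\le u(z)^2\ \text{ a.e.}
$$

Its *reserve* is

$$
r(t)=\int_t^T(k(s)-1)\,ds .
$$

With this plan, the pursuer can land anywhere in the ball of radius $T+r(0)$ about $p(0)$. That ball contains the evader's reachable ball exactly when $r(0)\ge d$. The *isochron time* is therefore

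$$
T_{\rm iso}=\inf\{T:\ \text{some plan of duration $T$ has } r(0)\ge d\}.
$$

It is always finite, because a plan may stay as long as necessary at an altitude where $u>1$.

However, a lead gained early is of no use against an evader that then turns around. We call a plan *feasible* if

$$
r(0)\ge d\quad\text{and}\quad r(t)\ge0\ \text{ for all } t\in[0,T]. \tag{4}
$$

**Lemma 2.** If a feasible plan of duration $T$ exists, some strategy captures by time $T$.

*Proof.* Put $g_+=(k-1)_+$ and $g_-=(1-k)_+$. For $\eta>0$, let $R=r+\eta>0$ and $K_\eta(t,s)=\exp(-\int_s^t g_+/R)$. The solution of $\dot x_\eta=-g_-\dot E-g_+x_\eta/R$ with $x_\eta(0)=x(0)$ is

$$
x_\eta(t)=K_\eta(t,0)x(0)-\int_0^tK_\eta(t,s)g_-(s)\dot E(s)\,ds .
$$

Since $\dot R=g_--(g_+/R)R$, we also have

$$
R(t)=K_\eta(t,0)R(0)+\int_0^tK_\eta(t,s)g_-(s)\,ds .
$$

As $R(0)\ge d$, it follows that $|x_\eta|\le R$. Hence $p_\eta=E+x_\eta$ satisfies $|\dot p_\eta|\le(1-g_-)+g_+=k$.

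The kernels $K_\eta\in[0,1]$ decrease as $\eta\downarrow0$. So $p_\eta$ converges pointwise to a path $p$ that depends non-anticipatively on $E$. The limit satisfies $|p(t)-p(s)|\le\int_s^tk$ and $|p-E|\le r$. Thus $(p,z)$ obeys Assumption 1, and $r(T)=z(T)=0$ gives capture. ∎

**Lemma 3.** If some strategy captures by time $T$, a feasible plan of duration $T$ exists.

*Proof.* Fix $h>0$. At each time $jh$, the evader chooses a unit vector $e$ with $-e\cdot x(jh)=|x(jh)|$ and runs with velocity $e$ for time $h$. Let $z_h$ and $k_h=|\dot p|$ describe the response up to the capture time $T_h\le T$. Extend them to $[0,T]$ by $z_h=0$ and $k_h=1$. This gives a plan, with reserve $r_h$ say.

During a step, $\frac{d}{dt}(-e\cdot x)\ge1-k_h$. Therefore

$$
|x(t)|\ge|x(jh)|+\int_{jh}^t(1-k_h)\,ds,\qquad jh\le t\le\min\{(j+1)h,T_h\}.
$$

Chaining these inequalities up to $x(T_h)=0$ gives $r_h(jh)\ge|x(jh)|$ whenever $jh\le T_h$. In particular $r_h(0)\ge d$. Since $r_h$ is $U$-Lipschitz and vanishes after $T_h$, also $r_h\ge-Uh$ everywhere.

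Along a sequence $h\to0$, we have $z_h\to z$ uniformly and $(k_h,\dot z_h)\to(k,\dot z)$ weakly-$*$ in $L^\infty$. For every interval $J$, the limit satisfies $|\int_J(k,\dot z)|\le\int_Ju(z)$. By Lebesgue differentiation, $(z,k)$ is a plan. Finally $r_h\to r$ pointwise, which gives (4). ∎

Together the two lemmas give the value.

**Theorem 1 (value).** Under Assumptions 1 and 2, $V_1$ is the infimum of the durations of feasible plans, with $\inf\emptyset=\infty$. In particular, $V_1\ge T_{\rm iso}$.

**Remark 2.** If $u\equiv\delta>1$, every plan has $\int_0^Tk\le\sqrt{\delta^2T^2-z_0^2}$, with equality for constant $k$ and $\dot z$ at full speed. The reserve is then linear, so the second condition in (4) follows from the first. We obtain

$$
V_1=T_{\rm iso}=\frac{d+\sqrt{(\delta^2-1)z_0^2+\delta^2d^2}}{\delta^2-1},
$$

which is the value in [1, Theorem 1].

### B. Game of kind

**Theorem 2 (one pursuer).** Under Assumptions 1 and 2,

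$$
V_1\ge\int_0^{z_0+d/U}\frac{dy}{\sigma(y)}, \tag{5}
$$

with equality if $u$ is nondecreasing and $d=0$. If $I_1=\infty$, then $V_1=\infty$ at every nonterminal state. If $I_1<\infty$, then $V_1<\infty$ at every state.

*Proof.* Take a feasible plan of duration $T$. Let $s=\sigma+\eta$, where $\eta>0$ is small enough that $s\le U$, and put $G(y)=\int_0^ys$. Define a Lipschitz function $\zeta$ by

$$
G(\zeta(t))=r(t)+G(z(t)).
$$

By (4), $\zeta\ge z$ and $\zeta(0)\ge z_0+d/U$. Also $\zeta(T)=0$. The Cauchy–Schwarz inequality and $u^2\le1+s^2$ give

$$
s(\zeta)\dot\zeta=1-k+s(z)\dot z\ge1-u(z)\sqrt{1+s(z)^2}\ge-s(z)^2\ge-s(\zeta)^2 .
$$

Thus $\dot\zeta\ge-s(\zeta)$, and $T\ge\int_0^{z_0+d/U}dy/s(y)$. Letting $\eta\downarrow0$ proves (5), and with it the claim for $I_1=\infty$. If $u$ is nondecreasing, $d=0$ and the integral is finite, the plan $k=1$, $\dot z=-\sigma(z)$ attains it.

Now let $I_1<\infty$, so that $\sigma>0$ on $(0,\infty)$, and put $y_j=2^{-j}$. The pursuer first moves to altitude $\hat y_0$ and shifts to $x=0$. This takes a time bounded independently of the evader.

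In stage $j\ge0$, it descends from $\hat y_j$ to $\hat y_{j+1}$ at rate $\sigma(y_{j+1})/U$ and then shifts back to $x=0$. The descent changes $x$ by at most $y_j\sigma(y_{j+1})/U$. By (3), the stage lasts at most

$$
\frac{(U+2)\,y_j}{\sigma(y_{j+1})}\le12U\int_{y_{j+2}}^{y_{j+1}}\frac{dy}{\sigma(y)} .
$$

All stages together last at most $12UI_1$. The offsets at their ends tend to $0$, so by continuity capture occurs no later than the limit time. ∎

**Corollary 1 (error of the isochron time).** If in addition $u\ge\delta>1$, then

$$
T_{\rm iso}\le V_1\le\frac{\delta}{\sqrt{\delta^2-1}}\,T_{\rm iso}.
$$

For each $\delta>1$, no smaller factor holds for all such profiles and all states.

*Proof.* Put $\kappa=\sqrt{1-\delta^{-2}}$. Given a plan of duration $T$ with $r(0)\ge d$, define $\tilde z(t)=z(\kappa t)$ and $\tilde k(t)=\max\{1,k(\kappa t)\}$. This is a plan of duration $T/\kappa$, because $k^2+\kappa^2\dot z^2\le u^2$ and $1+\kappa^2\dot z^2\le(\delta^{-2}+\kappa^2)u^2=u^2$. It is feasible, since $\tilde k\ge1$ and $\tilde r(0)=\kappa^{-1}\int_0^T(k-1)_+\ge d$.

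For sharpness, let $u=\delta$ on $[0,1]$ and $u=M>\delta$ on $[1+\eta,\infty)$, with linear interpolation. Take $z_0=1$ and $d=0$. Theorem 2 gives $V_1=1/\sqrt{\delta^2-1}$. Now consider the plan that climbs vertically to $1+\eta$ at speed $\delta$, cruises at speed $M$, and descends vertically at speed $\delta$. Choosing the cruise time so that $r(0)=0$ gives

$$
T_{\rm iso}\le\frac{1+2\eta}{\delta}\cdot\frac{M}{M-1}.
$$

Let $\eta\to0$ and $M\to\infty$. ∎

This settles Problem 1.

## IV. GAME WITH SEVERAL PURSUERS

### A. A lower bound for at most $m$ pursuers

For $\rho>0$, call a state *$\rho$-safe* if there is $w\in\mathbb R^m$ with

$$
|w|\le\tau(\rho),\qquad |a_i|^2-2x_i\cdot w\ge\rho^2\quad(i=1,\dots,n). \tag{6}
$$

Geometrically, the evader is closer than every pursuer to the ground point $E+w$, with a margin $\rho^2$ in squared distance.

**Lemma 4.** Let $n\le m$. From a $\rho$-safe state, the evader has a straight run of duration $\tau(\rho)/4$ that avoids capture and ends in a $(\rho/2)$-safe state, whatever the pursuers do.

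*Proof.* Write $\tau=\tau(\rho)$. There is $f\ne0$ with $x_i\cdot f\le0$ for all $i$. Indeed, if the $x_i$ do not span $\mathbb R^m$, take $f$ orthogonal to them. Otherwise they form a basis, and we solve $x_i\cdot f=-1$. Adding a nonnegative multiple of $f$ to $w$, we may assume that (6) holds with $|w|=\tau$.

The evader runs with velocity $e=w/\tau$. Fix a pursuer and drop its index. We have $|\dot P|^2=1+2e\cdot\dot x+|\dot a|^2\le u(z)^2$, so (2) and $z\le|a|$ give

$$
-e\cdot\dot x\ge\frac{|\dot a|^2}{2}-\frac{\rho^2+|a|^2}{2\tau^2}.
$$

For $0\le t\le\tau/4$, define

$$
\alpha(t)=\frac1{2\tau-4t},\qquad \Phi=\alpha|a|^2-e\cdot x .
$$

Then $\dot\alpha=4\alpha^2\ge2\alpha^2+1/(2\tau^2)$. Hence

$$
\dot\Phi\ge2\alpha^2|a|^2+2\alpha\,a\cdot\dot a+\frac{|\dot a|^2}2-\frac{\rho^2}{2\tau^2}
=\frac{|\dot a+2\alpha a|^2}{2}-\frac{\rho^2}{2\tau^2}\ge-\frac{\rho^2}{2\tau^2}.
$$

By (6), $\Phi(0)\ge\rho^2/(2\tau)$. Therefore $\Phi\ge3\rho^2/(8\tau)>0$ throughout the run, and $a$ never vanishes.

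At the end of the run $\alpha=1/\tau$, so

$$
|a|^2-2x\cdot\frac w2=\tau\Phi\ge\frac{3\rho^2}{8}\ge\Big(\frac\rho2\Big)^2 .
$$

This holds for every pursuer, and $|w/2|\le\tau(\rho/2)$ by (2). ∎

**Theorem 3 (evasion).** Under Assumptions 1 and 2, let $n\le m$ and $\rho_0=\min_i|a_i(0)|>0$. Then

$$
V_n\ge\frac1{4\ln2}\int_0^{\rho_0}\frac{\tau(\rho)}{\rho}\,d\rho .
$$

If $I_2=\infty$, the evader can avoid capture forever.

*Proof.* The initial state is $\rho_0$-safe with $w=0$. Apply Lemma 4 successively with $\rho_j=2^{-j}\rho_0$. The runs have total duration $\frac14\sum_j\tau(\rho_j)$. Since $\tau$ is nondecreasing, $\int_{\rho_{j+1}}^{\rho_j}\tau(\rho)\rho^{-1}d\rho\le\tau(\rho_j)\ln2$. Summing over $j$ completes the proof. ∎

### B. Capture by two pursuers

We now show that two pursuers capture whenever $I_2<\infty$. One of them flies over the evader and lands on the opposite side, which lets the other halve its distance. The same altitude can be used for many such halvings. This is why $I_2$ involves the best altitude above $\rho$.

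**Lemma 5.** Let $y>0$ and $\sigma(y)>0$. Put $L=y\sigma(y)/U$ and let $b\in\mathbb R^m$ satisfy $|b|\le L$. From any position, a pursuer can land with $|x-b|\le L/32$ in a time bounded independently of the evader. If it starts on the ground with $|x|\le2L$, time $72Uy/\sigma(y)$ suffices.

*Proof.* The pursuer moves to altitude $\hat y$ at rate $\nu=\sigma(y)/(32U)$, shifts to $x=b$, and descends at the same rate. The descent changes $x$ by at most $y\nu=L/32$.

For a start on the ground with $|x|\le2L$, the climb and the descent each last at most $32Uy/\sigma(y)$. The shift has length at most $4L$, so by (3) it lasts at most $8y/\sigma(y)$. ∎

**Lemma 6.** Suppose two pursuers are on the ground with $x_i=D_ie_i$, where $D_i>0$, $|e_i|=1$ and $|e_1+e_2|\le1/16$. Staying on the ground, within time $8(D_1+D_2)$ they can either capture the evader or reach a state with $|x_1|\le D_1/2$ and $|x_2|\le D_2$.

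*Proof.* Keep $e_1,e_2$ fixed and write $\dot E=ce_1+q$ with $q\perp e_1$. The pursuers use

$$
\dot p_1=\begin{cases}\dot E,& c<-\frac18,\\[2pt] -\frac14e_1+\frac{\sqrt{15}}4\,q,& c\ge-\frac18,\end{cases}
\qquad
\dot p_2=\dot E-2(\dot E\cdot e_2)_+e_2 .
$$

Both velocities have norm at most 1. The maneuver stops when $x_1\cdot e_1=0$ or $x_2=0$. Until then, $x_2$ remains a positive multiple of $e_2$ and its length does not increase.

When $c<-1/8$, the offset $x_1$ is stationary, and

$$
\dot E\cdot e_2=-c+\dot E\cdot(e_1+e_2)\ge\tfrac1{16}.
$$

So $|x_2|$ decreases at rate at least $1/8$, and these times have total measure at most $8D_2$.

When $c\ge-1/8$, the component $x_1\cdot e_1$ decreases at rate $c+1/4\ge1/8$. These times have total measure at most $8D_1$. During them, the component of $x_1$ orthogonal to $e_1$ changes at rate at most $1-\sqrt{15}/4\le1/16$, so its length never exceeds $D_1/2$.

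The maneuver therefore stops within the stated time, with $x_2=0$ or $|x_1|\le D_1/2$. ∎

**Theorem 4 (two pursuers).** Under Assumptions 1 and 2, if $I_2<\infty$, then $V_2<\infty$ at every state.

*Proof.* First we combine the two lemmas into a *round at level $y$*, with $L=y\sigma(y)/U$. Both pursuers start on the ground. One, the *flyer*, is within $2L$ of the evader. The other, the *runner*, has offset $De$ with $D>0$ and $|e|=1$.

The runner holds while the flyer applies Lemma 5 with $b=-Le$. The flyer lands at an offset $x$ with $0<|x|\le2L$ and

$$
\Big|\frac{x}{|x|}+e\Big|\le\frac{2|x+Le|}{L}\le\frac1{16}.
$$

They then apply Lemma 6, with the runner as pursuer 1. Unless capture occurs, the runner ends within $D/2$ and the flyer within $2L$. Since $L\le Uy/\sigma(y)$, the round lasts at most

$$
\frac{72Uy}{\sigma(y)}+8(D+2L)\le\frac{88Uy}{\sigma(y)}+8D. \tag{7}
$$

Second, we choose the levels. For $j\ge0$, let

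$$
y_j=\max\{y\ge0:\ \sigma(y)\ge2^jy\}.
$$

Since $I_2<\infty$ and $\tau$ is monotone, $\tau(\rho)\to0$ as $\rho\to0$. Hence every $y_j>0$. The sequence is nonincreasing, and continuity gives $\sigma(y_j)=2^jy_j$, so $y_j\le U2^{-j}$. Put

$$
L_j=\frac{y_j\sigma(y_j)}U=\frac{2^jy_j^2}{U}\le U2^{-j},\qquad \lambda_j=\log_2\frac{y_j}{y_{j+1}}.
$$

The sequence $L_j$ is nonincreasing as well. For $\rho>y_{j+1}$ we have $\tau(\rho)\ge2^{-j-1}$. Consequently

$$
(\ln2)\sum_{j\ge0}2^{-j-1}\lambda_j\le\int_0^{y_0}\frac{\tau(\rho)}\rho\,d\rho\le I_2+\ln U<\infty. \tag{8}
$$

Finally, we describe the strategy. Both pursuers first land within $2L_1$ of the evader by Lemma 5, the earlier one holding until the other arrives. They then play phases $j=1,2,\dots$.

Phase $j$ starts with the flyer within $2L_j$ and the runner within $2L_{j-1}$. It repeats rounds at level $y_j$ until the runner is within $2L_{j+1}$. The pursuers then exchange roles, which gives the starting condition of phase $j+1$.

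Since $\log_2(L_{j-1}/L_{j+1})=2\lambda_{j-1}+2\lambda_j-2$, phase $j$ has at most $2(\lambda_{j-1}+\lambda_j)$ rounds. The runner's distances at the starts of these rounds sum to at most $4L_{j-1}$. By (7), the phase lasts at most

$$
176U\,2^{-j}(\lambda_{j-1}+\lambda_j)+32L_{j-1}.
$$

These bounds do not depend on the evader, and they are summable by (8) and $L_j\le U2^{-j}$. The offsets at the ends of the phases tend to $0$, so capture occurs no later than the limit time. ∎

### C. The number of pursuers needed

**Lemma 7.** $V_{m+1}<\infty$ at every state.

*Proof.* Let $b_1,\dots,b_{m+1}$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^m$. Its inradius is $1/m$, so $\max_iv\cdot b_i\ge|v|/m$ for all $v$.

Choose $y>0$ with $\sigma(y)>0$. Pursuer $i$ moves to altitude $\hat y$, shifts to $x_i=4my\,b_i$, descends at rate 1, and holds until all have landed. The descent changes $x_i$ by at most $y$. The resulting directions $e_i=x_i/|x_i|$ thus satisfy $|e_i-b_i|\le1/(2m)$, and so $\max_iv\cdot e_i\ge|v|/(2m)$.

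The pursuers now use parallel pursuit, as in [3]:

$$
\dot p_i=\dot E-c_ie_i,\qquad c_i=2(\dot E\cdot e_i)_++1-|\dot E|\ge0 .
$$

The speed bound holds because $|\dot E-2(\dot E\cdot e_i)_+e_i|=|\dot E|$. Until capture, each $x_i$ keeps its direction, and $\sum_i|x_i|$ decreases at rate

$$
\sum_ic_i\ge\frac{|\dot E|}m+1-|\dot E|\ge\frac1m .
$$

Hence capture occurs in bounded time. ∎

**Theorem 5 (classification).** Let $m\ge2$. Under Assumptions 1 and 2,

$$
N(u)=\begin{cases}1,& I_1<\infty,\\ 2,& I_1=\infty,\ I_2<\infty,\\ m+1,& I_2=\infty.\end{cases}
$$

If $n<N(u)$, then from every nonterminal state and against every strategy, some evader trajectory is never captured.

*Proof.* The three cases are exclusive and exhaustive because $I_2\le I_1$. The first follows from Theorem 2, the second from Theorems 2 and 4, and the third from Theorem 3 and Lemma 7. The last claim follows from Theorems 2 and 3 together with Remark 1. ∎

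This settles Problem 2.

## V. EXAMPLES

First, let $u(z)=1+\min\{z,1\}^\beta$ with $\beta>0$. Near the ground, $\sigma(z)$ is comparable to $z^{\beta/2}$. If $\beta<2$, then $I_1<\infty$ and $N(u)=1$. For $\beta=1$, $d=0$ and $z_0\le1$, Theorem 2 gives the exact value $V_1=\operatorname{arcosh}(1+z_0)$.

If $\beta\ge2$, then $\sigma(y)\le Cy$ for all $y$ and some constant $C$. So $\tau$ is bounded below, $I_2=\infty$ and $N(u)=m+1$. In the 3D setting of [1], the evader then escapes from two pursuers forever, from any nonterminal state. This happens although both pursuers are strictly faster at every positive altitude and each has a finite isochron time.

Second, let $u$ be any profile satisfying Assumption 2 that is $C^2$ near $z=0$. If $u(0)>1$ or $u'(0)>0$, then $\sigma(z)\ge c\sqrt z$ near $0$ for some $c>0$, and $N(u)=1$. Otherwise $u(0)=1$ and $u'(0)=0$, so $\sigma(y)\le Cy$ and $N(u)=m+1$. Thus $N(u)=2$ never occurs for such profiles.

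Third, we construct a nondecreasing Lipschitz profile with $N(u)=2$. Let $h_j=2^{-2^j}$ for $j\ge1$, so that $h_{j+1}=h_j^2$. Put

$$
\sigma(0)=0,\qquad \sigma=\tfrac12\ \text{ on }[h_1,\infty),\qquad \sigma=h_j\ \text{ on }[h_{j+1},h_j/2],
$$

and interpolate linearly on each $[h_j/2,h_j]$. Then $\sigma(h_j)=\sqrt{h_j}$. The profile $u=\sqrt{1+\sigma^2}$ is nondecreasing, with $u'\le\sigma\sigma'\le2$ on each piece.

The $j$-th plateau contributes $\frac12-h_j\ge\frac14$ to $I_1$, so $I_1=\infty$. On the other hand, $\tau(\rho)\le\sqrt{h_j}$ for $\rho\le h_j$. Hence

$$
I_2\le\ln4+\sum_{j\ge1}\sqrt{h_j}\,\ln\frac1{h_j}<\infty .
$$

For this profile one pursuer can never force capture and two always can, in every dimension $m\ge2$.

## VI. CONCLUSIONS

We have determined how far the constant speed advantage in [1] can be reduced for bounded continuous altitude profiles $u\ge1$, $u\not\equiv1$, with point capture and non-anticipative strategies. One pursuer suffices exactly when $I_1<\infty$, and two suffice exactly when $I_2<\infty$. Otherwise $m+1$ are necessary and sufficient. The isochron time omits the requirement that the reserve stay nonnegative. This costs at most the sharp factor $\delta/\sqrt{\delta^2-1}$ when $u\ge\delta>1$, and it can predict the wrong winner when $u(0)=1$. Profiles with layers slower than the evader, teams with different profiles, and the target-guarding game of [1] are not treated here.
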